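# A NECESSARY AND SUFFICIENT CONDITION FOR EXPONENTIAL BOUNDS IN NN-DISCRIMINATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $X$ have distribution $F$ on a separable metric space, and let $\theta$ be a label with finitely many values. Let $L_n$ be the posterior error probability of the nearest neighbor rule based on $n$ iid. observations, with distance ties broken by index, and put $R=1-\sum_i E[P(\theta=i\mid X)^2]$. Bai proved that $P(|L_n-R|\ge\varepsilon)\le ce^{-bn}$ when $F$ is a nonatomic distribution on $\mathbb R^d$.

We show that such a bound holds for all $\varepsilon$ and all conditional laws of $\theta$ if and only if the averages of every $L\log L$ function over neighborhoods of mass $p$ stay bounded in probability as $p\to0$. The bound then holds simultaneously for all $k$-NN rules with $k\le k_n=o(n)$, each about its own limit, and $b$ depends only on $\varepsilon$ and $F$. Almost sure convergence for all conditional laws does not imply the condition.

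For $k=1$ and $F$ with a density on $\mathbb R^d$, we also obtain an explicit exponent that involves neither the dimension nor the norm.

## 1. INTRODUCTION

Let $X$ be a random element of a separable metric space $(\Omega,\rho)$ with distribution $F$, and let $\theta\in\{1,\dots,s\}$ be its label. We call the functions $P_i(x)=P(\theta=i\mid X=x)$ the *label law*, and write $\mathbf P(x)=(P_1(x),\dots,P_s(x))$.

Given iid. copies $(\theta_1,X_1),\dots,(\theta_n,X_n)$, independent of $(\theta,X)$, rank the $X_j$ by their distance from $X$, with the smaller index first in case of a tie. The $k$-NN rule $\theta_n^{(k)}$ selects a most frequent label among the first $k$, uniformly at random if there are several. Its posterior error probability is
$$L_n^{(k)}=P\big(\theta_n^{(k)}\ne\theta\mid(\theta_1,X_1),\dots,(\theta_n,X_n)\big).$$
Let $R^k(x)$ be the error probability of this vote when the $k$ voting labels and $\theta$ are drawn independently from $\mathbf P(x)$, and put $R^k=\int R^k(x)F(dx)$. For $k=1$ we omit the superscripts. If $X'(x)$ is the nearest neighbor of $x$ and $\theta'(x)$ is its label, then
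$$L_n=1-\int P_{\theta'(x)}(x)F(dx),\qquad R=1-\sum_{i=1}^sEP_i^2(X).\tag{1.1}$$

The limit $R$ goes back to Cover and Hart (1967). For nonatomic $F$ on $\mathbb R^d$ and a.e. continuous $P_i$, Fritz (1975) bounded the probability of a deviation from $R$ by $ce^{-b\sqrt n}$. Bai (1985) removed the continuity assumption and obtained
$$P(|L_n-R|\ge\varepsilon)\le ce^{-bn}\tag{1.2}$$
for the Euclidean and $\ell_\infty$ norms, with $b$ and $c$ depending on $\varepsilon$ and on the distribution of $(\theta,X)$.

For $k\to\infty$, $k/n\to0$, exponential bounds are due to Devroye and Györfi (1985) and Zhao (1987). In Theorem 11.1 of Devroye, Györfi and Lugosi (1996), which assumes two classes and a density, the exponent is $\varepsilon^2/(72\gamma_d^2)$. Here $\gamma_d$ is a cone covering number that grows exponentially with $d$.

In metric spaces, Cérou and Guyader (2006), Chaudhuri and Dasgupta (2014), and Cesari and Colomboni (2021) derived convergence of the error from differentiation of the bounded functions $P_i$. Kumari and Pestov (2024) carried the Euclidean concentration argument over to complete separable spaces of sigma-finite Nagata dimension, for $k\to\infty$ and without ties. Pestov (2025) characterized the complete separable spaces in which the rule is universally consistent. Györfi, Pestov, Walk and Weiss (2026) used neighborhoods of fixed mass to study mean squared consistency in regression. We know of no earlier description of the distributions $F$ for which (1.2) is true.

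To give one, we need neighborhoods that take ties into account. Let $\mu$ be the product of $F$ and Lebesgue measure on $\Omega\times(0,1)$, and put
$$T_x(z,u)=F\{y:\rho(x,y)<\rho(x,z)\}+uF\{y:\rho(x,y)=\rho(x,z)\}.$$
This randomized distribution function is uniformly distributed under $\mu$ (Bai (1985), Lemma 1). For $0<p<1$ and $g\ge0$, define
$$B_p(x)=\{T_x\le p\},\qquad A_pg(x)=\frac1p\int_{B_p(x)}g\,d\mu .$$
Thus $\mu(B_p(x))=p$. Functions on $\Omega$ are regarded as functions on $\Omega\times(0,1)$. If all spheres are $F$-null, $A_p$ simply averages such a function over the ball of mass $p$ centered at $x$. Our condition is
$$\lim_{M\to\infty}\ \limsup_{p\to0}F\{A_pg>M\}=0\quad\text{whenever } g\ge0,\ \int g\log(1+g)\,d\mu<\infty.\tag{L}$$

Theorem 3.1 shows that (L) is necessary and sufficient for (1.2) to hold for all $\varepsilon$ and all label laws. It also shows that one label law decides the question, and that one exponent serves all label laws and all $k\le k_n=o(n)$. Theorem 3.3 gives a distribution for which Fritz's bound holds for every label law while (1.2) fails.

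Theorem 3.4 concerns $k=1$ and densities on $\mathbb R^d$ with any norm. It shows that every $b<\varepsilon^2/(4\sigma^2+2\varepsilon)$ is admissible, where $\sigma^2\le1/4$ is an explicit variance. When $\sigma>0$, this is within a factor $2+o(1)$ of the best exponent as $\varepsilon\to0$. We do not estimate the constant $c$.

The lemmas are collected in §2, and the theorems are stated and proved in §3.

## 2. SOME LEMMAS

Attach independent uniform variables $U_j$ to the observations and break distance ties by the smaller $U_j$. This does not change the joint distribution of $L_n^{(1)},\dots,L_n^{(n)}$, because the sample sorted by the $U_j$ is again iid. We use this version from now on. Write $Y_j=(\theta_j,X_j,U_j)$, denote its law by $\pi$, and call $(X_j,U_j)$ its position. As neighbors of $x$, observations with positions in $B_p(x)$ precede all others. Open balls of $\Omega$ are denoted by $O(x,r)$.

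For $t\ge-1$, let
$$\Phi(t)=(1+t)\log(1+t)-t=t^2\int_0^1\frac{1-y}{1+ty}\,dy.\tag{2.1}$$
The function $\Phi$ is convex, and it is increasing on $[0,\infty)$. The integral formula gives
$$\Phi(|t|)\le\Phi(t)\le t^2\quad(t\ge-1),\qquad \Phi(Mt)\le M^2\Phi(t)\quad(t\ge0,\ M\ge1).\tag{2.2}$$
The integrability assumption in (L) is equivalent to $\int\Phi(g)d\mu<\infty$. If $\lambda$ is a probability density with respect to $\pi$, its relative entropy is $\int\lambda\log\lambda\,d\pi=\int\Phi(\lambda-1)d\pi$.

The first lemma is an instance of Banach's uniform boundedness argument.

**Lemma 1.** Assume (L). For every $\xi>0$ there is $\delta\in(0,1)$ such that
$$p\le\delta,\quad g\ge0,\quad\int\Phi(g)d\mu\le\delta\qquad\text{imply}\qquad\int\min(1,A_pg)\,dF\le\xi .$$

*Proof.* Otherwise there are $\xi>0$, $p_m\to0$ and $g_m\ge0$ with $\int\Phi(g_m)d\mu\le m^{-4}$ and $F\{A_{p_m}g_m>\xi/2\}\ge\xi/2$. Put $g=\sup_m mg_m$. By (2.2), $\int\Phi(g)d\mu\le\sum m^{-2}<\infty$. But $F\{A_{p_m}g>m\xi/2\}\ge\xi/2$ for all $m$, contrary to (L). ∎

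**Lemma 2.** Suppose that the conclusion of Lemma 1 holds at least for functions $0\le g\le1$. Then, for every bounded Borel function $\varphi$ on $\Omega$,
$$\int A_p\big(|\varphi-\varphi(x)|\big)(x)F(dx)\to0\qquad(p\to0).$$
In particular, $\Delta_p(x)=\sum_iA_p(|P_i-P_i(x)|)(x)$ satisfies $\int\Delta_p\,dF\to0$.

*Proof.* We may assume $0\le\varphi\le1$. Given $\xi$ and the corresponding $\delta$, take a continuous $\psi:\Omega\to[0,1]$ with $\int|\varphi-\psi|dF\le\min(\xi,\delta)$. The integrand is at most
$$A_p(|\varphi-\psi|)(x)+A_p(|\psi-\psi(x)|)(x)+|\psi(x)-\varphi(x)|.$$
For $p\le\delta$, the first and third terms each have integral at most $\xi$. If $p<F(O(x,r))$, then $B_p(x)\subset O(x,r)\times(0,1)$. So the middle term tends to zero on the support of $F$, which has full measure by separability. Bounded convergence finishes the proof. ∎

The next lemma needs no assumption on $F$. It bounds the effect of conditioning on an event of probability at least $e^{-nh}$ by the averages of a single function, which is small in $L\log L$ when $h$ is small. The idea of coupling a conditioned sample step by step with an independent one is due to Marton (1986). Here we also record where the discrepancies fall.

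**Lemma 3.** Let $\Gamma$ be an event determined by $Y_1,\dots,Y_n$, with $P(\Gamma)\ge e^{-nh}$. There is $g\ge0$ with $\int\Phi(g)d\mu\le h$ such that, whenever $K\ge4$ and $p=Kk/n<1$,
$$\big|E(L_n^{(k)}\mid\Gamma)-R^k\big|\le\frac6K+K^3\int\big[\min(1,A_pg)+\Delta_p\big]dF.\tag{2.3}$$

*Proof.* Let $Q=P(\cdot\mid\Gamma)$. Under $Q$, the conditional density of $Y_j$ given its predecessors, with respect to $\pi$, is
$$\lambda_j(y)=\frac{P(\Gamma\mid Y_1,\dots,Y_{j-1},Y_j=y)}{P(\Gamma\mid Y_1,\dots,Y_{j-1})}.$$
Since $\prod_j\lambda_j(Y_j)=1/P(\Gamma)$ holds $Q$-a.s.,
$$\sum_{j=1}^nE_Q\int\Phi(\lambda_j-1)d\pi=\log\frac1{P(\Gamma)}\le nh.$$
Define
$$g(z,u)=\frac1n\sum_{j=1}^nE_Q\sum_{i=1}^sP_i(z)\,|\lambda_j(i,z,u)-1|.$$
Jensen's inequality and (2.2) give $\int\Phi(g)d\mu\le h$.

Fix $x$, and put $B=B_p(x)$ and $t=A_pg(x)+\Delta_p(x)$. We construct three samples on one probability space.

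At step $j$, given the past, couple $Y_j\sim\lambda_j\pi$ and $Y_j^*\sim\pi$ maximally. On $\{Y_j\ne Y_j^*\}$ they then have the subprobability laws $(\lambda_j-1)_+\pi$ and $(\lambda_j-1)_-\pi$. The sample $Y$ has law $Q$, and $Y^*$ is iid. with law $\pi$.

Next, independently for each $j$, couple the label of $Y_j^*$, whose law given its position is $\mathbf P(X_j^*)$, maximally with a label of law $\mathbf P(x)$. Substituting the new labels gives a sample $Y^{**}$. Its labels are iid. from $\mathbf P(x)$ and independent of the positions.

Inside $B$, we can turn $Y^{**}$ into $Y$ in three stages. First restore the changed labels, then delete the $Y_j^*$ with $Y_j^*\ne Y_j$, and finally insert the $Y_j$ with $Y_j\ne Y_j^*$. The number $W$ of these operations that take place in $B$ satisfies
$$EW\le np\,\Delta_p(x)+n\int_Bg\,d\mu=Kk\,t.\tag{2.4}$$
The number $N$ of positions of $Y^{**}$ in $B$ is binomial with mean $Kk$. By Chebyshev's inequality,
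$$P(N<2k)\le K/(K-2)^2\le4/K.\tag{2.5}$$
If $N\ge2k$ and $W\le k$, then $B$ contains at least $k$ points at every stage, and each operation replaces at most one of the $k$ voting labels. In that case the numbers of votes for any class in $Y$ and in $Y^{**}$ differ by at most $W$.

Let $\ell$ and $\ell^{**}$ be the posterior error probabilities at $x$ of the rules based on $Y$ and $Y^{**}$. Then $E\ell^{**}=R^k(x)$, and the integral of $E\ell$ over $x$ is $E(L_n^{(k)}\mid\Gamma)$.

If $k\le K^2$, we use that $\ell=\ell^{**}$ on $\{N\ge2k,\ W=0\}$. By (2.4) and (2.5),
$$|E\ell-E\ell^{**}|\le4/K+K^3t.$$

If $k>K^2$, put $\ell_0=1-\max_iP_i(x)$. A vote whose relative frequencies are all within $\eta$ of the $P_i(x)$ has error probability in $[\ell_0,\ell_0+2\eta]$. Let $\eta$ be the largest of these deviations for $Y^{**}$. Then
$$E\eta\le\Big(\sum_iP_i(x)/k\Big)^{1/2}\le1/K.$$
On $\{N\ge2k\}$ we have $\ell\le\ell_0+2\eta+2W/k$, the inequality being trivial when $W>k$. Hence $E\ell$ and $E\ell^{**}$ both lie in $[\ell_0,\ \ell_0+6/K+2Kt]$.

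In both cases $|E\ell-R^k(x)|\le6/K+K^3t$. The left side is at most one, so $A_pg(x)$ may be replaced by $\min(1,A_pg(x))$. Integration over $x$ gives (2.3). ∎

Part (i) of the next lemma is a version of the known estimate of Stone (1977) and Devroye and Györfi (1985). We include a proof that allows ties.

**Lemma 4.** Let $F$ be nonatomic. Then $\int A_pg\,dF\le H\int g\,d\mu$ for all $p$ and all $g\ge0$ in each of the following cases:

(i) $\Omega=\mathbb R^d$ with any norm, and $H=3^d$;

(ii) $F(O(x,2r))\le CF(O(x,r))$ for all $r>0$ and all $x$ in the support of $F$, and $H=C^2$.

*Proof.* Fix $z$. Let $S$ be the set of $x\ne z$ in the support with $F(O(x,\rho(x,z)))\le p$. Up to a null set, $S$ contains every $x$ with $(z,u)\in B_p(x)$. By Fubini's theorem, it suffices to show $F(S)\le Hp$.

(i) Take $z=0$ and a compact subset of $S$. Choose in it a point $x_1$ of largest norm, remove $O(x_1,\|x_1\|)$, and repeat with the remainder. For $i<j$,
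$$\|x_i\|\le\|x_i-x_j\|\le\|x_i\|-\|x_j\|+\|x_j\|\,\Big\|\frac{x_i}{\|x_i\|}-\frac{x_j}{\|x_j\|}\Big\|.$$
The unit vectors $x_i/\|x_i\|$ are therefore at mutual distances at least one. By comparing volumes, there are at most $3^d$ of them. So the compact set is covered by at most $3^d$ balls of mass at most $p$, and inner regularity gives the claim.

(ii) For $x\in S$, the closed ball with center $z$ and radius $\rho(x,z)$ lies in $O(x,4\rho(x,z))$, so its mass is at most $C^2p$. These closed balls are nested and cover $S$. ∎

For the rest of this section, $\Omega=\mathbb R^d$ with any norm, and $F$ has a density $f$. Let $r(v)$ be the radius of a ball of volume $v/n$. For a unit vector $\omega$, define
$$V(x)=\sup\{v\ge0:\ O(x,r(v))\text{ contains no }X_j\},$$
$$V_\omega(z)=\sup\{v\ge0:\ O(z+r(v)\omega,\ r(v))\text{ contains no }X_j\}.$$
The balls in the second line have $z$ on their boundary and increase with $v$. Consequently
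$$V_\omega(z)\ge v\iff V(z+r(v)\omega)\ge v.\tag{2.6}$$

The next lemma is a fixed sample size form of the likelihood ratio formula for point processes (see Jacod (1975)).

**Lemma 5.** For every unit vector $\omega$, every $T>0$, and all bounded Borel functions $a_1,\dots,a_s$ on $\mathbb R^d\times[0,\infty]$,
$$E\exp\Big\{\sum_{j=1}^na_{\theta_j}(X_j,V_\omega(X_j))-T\sum_{i=1}^s\int e^{a_i(z,V_\omega(z))}P_i(z)f(z)dz\Big\}\le\frac{n!}{T^n}.$$

*Proof.* Take a linear functional $\varphi$ of norm one with $\varphi(\omega)=-1$. Every ball $O(z+r\omega,r)$ lies in $\{\varphi<\varphi(z)\}$. So $V_\omega(z)$ depends only on the sample points in this half-space.

The values $\varphi(X_j)$ are a.s. distinct. The expectation is therefore $n!$ times an integral over labelled points $y_j=(i_j,x_j)$ with $\varphi(x_1)<\dots<\varphi(x_n)$.

Given $y_1,\dots,y_{j-1}$, let $\Lambda_j$ be the measure on pairs $(i,z)$ with density $Te^{a_i(z,V_\omega(z))}P_i(z)f(z)$ on $\{\varphi(z)>\varphi(x_{j-1})\}$. Here $V_\omega$ is computed from $x_1,\dots,x_{j-1}$ alone, and $\varphi(x_0)=-\infty$. For $\varphi(x_{j-1})<\varphi(z)\le\varphi(x_j)$, this is the true value of $V_\omega(z)$.

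Discard the region $\varphi(z)>\varphi(x_n)$ from the subtracted integral. The expectation is then at most
$$\frac{n!}{T^n}\int\prod_{j=1}^n\exp\big(-\Lambda_j\{\varphi\le\varphi(x_j)\}\big)\,\Lambda_j(dy_j).$$
Since $\Lambda_j$ gives no mass to hyperplanes, the $j$th factor has integral $1-e^{-|\Lambda_j|}\le1$ over $y_j$, where $|\Lambda_j|$ is the total mass. Integrate over $y_n,\dots,y_1$ in turn. ∎

We now average Lemma 5 over $\omega$. This reassembles the Voronoi cells in polar coordinates, a description of cells familiar from Gilbert (1962).

**Lemma 6.** Let $w_1,\dots,w_s$ be Borel functions with $w_i\ge\delta>0$ and $\sum_iw_i=1$. Put
$$S_n=\int\frac{P_{\theta'(x)}(x)}{w_{\theta'(x)}(x)}F(dx).$$
Then $\limsup_nn^{-1}\log P(S_n\le t)\le\log t$ for every $t>0$.

*Proof.* Fix $\gamma>0$. There are continuous, compactly supported functions $q_i\ge0$, and continuous functions $\tilde w_i\ge\delta$ with sum one, such that
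$$\sum_i\int\Big|q_i-\frac{fP_i}{tw_i}\Big|dx\le\gamma,\qquad\sum_i\int\Big|\tilde w_iq_i-\frac{fP_i}t\Big|dx\le\gamma\delta.\tag{2.7}$$
Indeed, choose the $q_i$ so that the first sum is at most $\gamma\delta/2$, and then convolve the $w_i$ with a sufficiently narrow smooth probability density. Define
$$\alpha_i(z,v)=-q_i(z)v-\log\sum_l\tilde w_l(z)e^{-q_l(z)v},\qquad\beta(z,v)=\sum_l\tilde w_l(z)q_l(z)e^{\alpha_l(z,v)}.$$
These functions and their derivatives in $v$ are continuous, and they vanish for $z$ outside a fixed compact set. Moreover,
$$\alpha_i(z,0)=0,\qquad e^{\alpha_i}\le1/\delta,\qquad\partial_v\alpha_i=\beta-q_i.\tag{2.8}$$
Put $q=\min_lq_l$. Since $\sum_l\tilde w_le^{\alpha_l}=1$,
$$0\le\beta-q\le\delta^{-1}\sum_l\tilde w_l(q_l-q)e^{-(q_l-q)v}\le\frac1{\delta v}.$$
We may therefore fix $M$ so large that
$$\int[\beta(x,M)-q(x)]dx\le\gamma.\tag{2.9}$$

Let $\kappa$ be the probability measure on the unit sphere of the norm for which the polar formula
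$$n\int\psi(x)dx=\int\!\!\int_0^\infty\psi(z+r(v)\omega)\,dv\,\kappa(d\omega)\tag{2.10}$$
holds. Set
$$Z_\omega=\sum_j\alpha_{\theta_j}(X_j,V_\omega(X_j)\wedge M)-n\int\beta(z,V_\omega(z)\wedge M)dz,\qquad Z=\int Z_\omega\,\kappa(d\omega).$$
Apply Lemma 5 with $a_i(z,v)=\alpha_i(z,v\wedge M)$ and $T=n/t$. By (2.7) and (2.8), the exponent there differs from $Z_\omega$ by at most $\gamma n$. Jensen's inequality then gives
$$Ee^Z\le\int Ee^{Z_\omega}\kappa(d\omega)\le e^{\gamma n}\,n!\,(t/n)^n.\tag{2.11}$$

We next evaluate $Z$. The error terms below are uniform in the sample and in $\omega$. They come from moving a spatial argument by at most $r(M)\to0$ in a continuous, compactly supported function on $\mathbb R^d\times[0,M]$.

By (2.8), the $j$th term of the sum in $Z_\omega$ is
$$\int_0^M\big[\beta(X_j,v)-q_{\theta_j}(X_j)\big]\,I\big(V_\omega(X_j)\ge v\big)dv.$$
The indicator equals one exactly when $X_j$ is a nearest sample point to $x=X_j+r(v)\omega$, and then $V(x)=v$. For each fixed $x$, distance ties have probability zero. So a.s. the nearest point is unique for Lebesgue almost every $x$. By (2.10), the $\kappa$-average of the sum is
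$$\begin{aligned}&n\int_{\{V\le M\}}\big[\beta(X'(x),V(x))-q_{\theta'(x)}(X'(x))\big]dx\\&\qquad=n\int_{\{V\le M\}}\big[\beta(x,V(x))-q_{\theta'(x)}(x)\big]dx+o(n).\end{aligned}\tag{2.12}$$
For the other term, (2.6) and the translation $x=z+r(v)\omega$ give
$$\begin{aligned}\int\beta(z,V_\omega(z)\wedge M)dz&=\int\beta(x,0)dx+\int_0^M\!\!\int(\partial_v\beta)(x-r(v)\omega,v)\,I(V(x)\ge v)\,dx\,dv\\&=\int\beta(x,V(x)\wedge M)dx+o(1).\end{aligned}\tag{2.13}$$
The terms containing $\beta$ in (2.12) and (2.13) cancel on $\{V\le M\}$. Using (2.9) and then (2.7), we obtain
$$\frac Zn=-\int_{\{V\le M\}}q_{\theta'(x)}(x)dx-\int_{\{V>M\}}\beta(x,M)dx+o(1)\ \ge\ -\frac{S_n}t-2\gamma-o(1).$$
Thus $S_n\le t$ implies $Z\ge-n(1+2\gamma+o(1))$. By Markov's inequality, (2.11) and Stirling's formula,
$$P(S_n\le t)\le t^ne^{3\gamma n+o(n)}.$$
Since $\gamma$ is arbitrary, the lemma follows. ∎

## 3. THE MAIN RESULTS

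**Theorem 3.1.** Let $F$ be a Borel probability measure on a separable metric space. The following statements are equivalent.

(a) $F$ satisfies (L).

(b) For every $\varepsilon>0$ there is $b=b(\varepsilon,F)>0$ with the following property. For every finite $s$, every label law, and every sequence $1\le k_n\le n$ with $k_n/n\to0$, there is $c<\infty$ such that
$$P\Big(\max_{k\le k_n}|L_n^{(k)}-R^k|\ge\varepsilon\Big)\le ce^{-bn}\qquad\text{for all }n.\tag{3.1}$$

(c) For every label law and every $\varepsilon>0$, (1.2) holds with some $b>0$ and $c<\infty$.

(d) For the label law $P_1\equiv3/4$, $P_2\equiv1/4$ and every $\varepsilon>0$, (1.2) holds with some $b>0$ and $c<\infty$.

*Proof.* Clearly (b) implies (c), and (c) implies (d).

*(a) implies (b).* Put $K=\max(4,24/\varepsilon)$ and $\xi=\varepsilon/(4K^3)$, and take $\delta$ from Lemma 1. This $\delta$ depends only on $\varepsilon$ and $F$. By Lemma 2, for all large $n$, every $p\le Kk_n/n$ satisfies $p\le\delta$ and $\int\Delta_p\,dF\le\xi$.

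For such $n$ and for $k\le k_n$, let $\Gamma$ be either of the events $\{\pm(L_n^{(k)}-R^k)\ge\varepsilon\}$. If $P(\Gamma)\ge e^{-\delta n}$, Lemmas 3 and 1 give
$$\varepsilon\le|E(L_n^{(k)}\mid\Gamma)-R^k|\le6/K+2K^3\xi\le3\varepsilon/4,$$
which is impossible. So the left side of (3.1) is at most $2ne^{-\delta n}$ for large $n$, and we may take $b=\delta/2$.

*(d) implies (a).* Suppose that (L) fails. Then there are $g\ge0$ with $\int\Phi(g)d\mu<\infty$, a number $a>0$, and numbers $p_m\le1/m$ such that
$$F\{A_{p_m}g>m^2\}\ge a\qquad\text{for all }m.$$
For the label law in (d), formula (1.1) reads
$$L_n=\tfrac14+\tfrac12F\{x:\theta'(x)=2\},\qquad R=\tfrac38.\tag{3.2}$$
We study this function of the sample under a perturbed sampling law. For large $m$, put $\gamma_m=m^{-1}\int g\,d\mu<1$, and let $\nu_m$ have the density
$$\lambda_m(i,z,u)=1-\gamma_m+\frac{4g(z,u)}m\,I(i=2)$$
with respect to $\pi$. Under $\nu_m$, an observation is either an ordinary one, drawn from $\pi$, or a planted one. Planted observations have label 2, and their positions have the subprobability law $(g/m)\mu$.

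We have $\lambda_m\to1$ a.e. and, by (2.2), $\Phi(\lambda_m-1)\le1+16\Phi(g)$. By dominated convergence, the relative entropy $h_m=\int\Phi(\lambda_m-1)d\pi$ tends to zero.

Take $n=n_m=\lceil1/(\sqrt m\,p_m)\rceil$, which tends to infinity. Suppose $A_{p_m}g(x)>m^2$. Under $\nu_m^n$, the set $B_{p_m}(x)$ contains an ordinary observation with probability at most $np_m\le m^{-1/2}+m^{-1}$. It contains no planted observation with probability at most $e^{-nmp_m}\le e^{-\sqrt m}$. So the nearest neighbor of $x$ is planted with probability $1-o(1)$, uniformly over these $x$.

At every $x$, an ordinary nearest neighbor has label 2 with conditional probability $1/4$. By (3.2), the mean of $L_n-R$ under $\nu_m^n$ is therefore at least $3a/8-o(1)$. Since $L_n-R\le1$, the event $\Gamma=\{L_n-R\ge a/4\}$ satisfies $\nu_m^n(\Gamma)\ge a/8-o(1)$.

Relative entropy does not increase on passing to the partition $\{\Gamma,\Gamma^c\}$. Hence
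$$\nu_m^n(\Gamma)\log\frac1{\pi^n(\Gamma)}\le nh_m+\log2.$$
It follows that $P(L_n-R\ge a/4)\ge e^{-o(n)}$ along $n=n_m$, so (d) fails. ∎

By the Borel–Cantelli lemma, (L) also gives $\max_{k\le k_n}|L_n^{(k)}-R^k|\to0$ a.s.

Condition (L) excludes atoms. If $F\{x\}=a>0$ and $g(z,u)=u^{-1/2}$, then $A_pg(x)=2\sqrt{a/p}$ for $p<a$. Part (i) below therefore shows that, on $\mathbb R^d$, (L) is exactly Bai's hypothesis.

**Corollary 3.2.**

(i) If $F$ is nonatomic on $\mathbb R^d$ with any norm, then (3.1) holds with $b$ depending only on $\varepsilon$ and $d$.

(ii) If $F$ is nonatomic and satisfies the doubling inequality of Lemma 4(ii), then (3.1) holds with $b$ depending only on $\varepsilon$ and $C$.

(iii) Suppose that all spheres and all points are $F$-null. Then (a)–(d) hold if and only if $A_pg\to g$ in $F$-measure for every $g\ge0$ on $\Omega$ with $\int g\log(1+g)dF<\infty$. In particular, they hold if Lebesgue's differentiation theorem is valid a.e. for these functions.

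*Proof.* In (i) and (ii), Lemma 4 and Markov's inequality give (L). Since $\Phi(\int g\,d\mu)\le\int\Phi(g)d\mu$, Lemma 1 holds with $\delta=\min\{1/2,\Phi(\xi/H)\}$. This gives the stated dependence of $b$.

In (iii), $B_p(x)$ is the product of a ball with $(0,1)$, and the radius of this ball tends to zero for $x$ in the support. So $A_pg=A_p\bar g$, where $\bar g(z)=\int_0^1g(z,u)du$, and $\int\Phi(\bar g)dF\le\int\Phi(g)d\mu$. Convergence in measure therefore implies (L).

Conversely, assume (L) and write $g=\min(g,N)+(g-N)_+$. Lemma 2 applies to the first term. For the second, both $\int(g-N)_+dF$ and $\int\Phi((g-N)_+)dF$ tend to zero as $N\to\infty$, and Lemma 1 applies. ∎

We next show that (1.2) is strictly stronger than almost sure convergence. The construction places a light set close to many heavier ones, an idea that goes back to Preiss (1979).

**Theorem 3.3.** There is a nonatomic $F$ on a compact metric space for which (a)–(d) fail, although for every label law and every $\varepsilon>0$,
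$$P(|L_n-R|\ge\varepsilon)\le2\exp\{-n/(\log n)^3\}\qquad\text{for all large }n.\tag{3.3}$$

*Proof.* Let $\Omega=\prod_{m\ge2}\{0,1,\dots,m\}$. Under $F$ the coordinates are independent. The $m$th equals $0$ with probability $m^{-3}$, and its other values are equally likely. If $x$ and $z$ first differ in coordinate $m$, put
$$\rho(x,z)=\begin{cases}2^{-m},&x_mz_m=0,\\2^{-m}(1+|x_m-z_m|/m),&\text{otherwise.}\end{cases}$$
These values lie in $[2^{-m},2^{-m+1})$. In any triangle, either all sides lie in one such interval or the two longest sides are equal. So $\rho$ is a metric, and it induces the product topology. Let $C_m(x)$ be the set of points that agree with $x$ up to coordinate $m$, with $C_1(x)=\Omega$.

*Failure of (L).* The points with no zero coordinate form a set $S$ of positive measure. For $x\in S$, the closed ball of radius $2^{-m}$ is
$$C_m(x)\cup\{z\in C_{m-1}(x):z_m=0\}.$$
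Its mass $p_m$ is the same for all $x\in S$, and $p_m\le2F(C_{m-1}(x))/m$. For $g_m(z)=m^2I(z_m=0)$ we therefore have $A_{p_m}g_m\ge1/2$ on $S$. But $\int\Phi(g_m)d\mu=m^{-3}\Phi(m^2)\to0$. By Lemma 1, (L) fails.

*Proof of (3.3).* Given $p$, let $m(x)$ be the first $m$ with $F(C_m(x))<p$. Each coordinate divides the mass by at least two, so $m(x)\le2+\log_2(1/p)$. Also $m_p=\min_xm(x)\to\infty$ as $p\to0$. The set $G_p=\{x:x_{m(x)}\ne0\}$ satisfies
$$F(G_p^c)\le\sum_{m\ge m_p}m^{-3}\to0.$$

Suppose that $x\in G_p$ and $(z,u)\in B_p(x)$, and write $m=m(x)$. Then $z\in C_{m-1}(x)$ and $F(C_m(z))\le F(C_m(x))<p$, so $m(z)=m$. Thus, for fixed $(z,u)$, all such $x$ lie in the single set $C_{m(z)-1}(z)$, whose mass is at most $2mp$. Fubini's theorem gives
$$\int_{G_p}A_pg\,dF\le2\big(2+\log_2(1/p)\big)\int g\,d\mu.\tag{3.4}$$

If in addition $z_m\ne0$, then $O(x,\rho(x,z))$ contains at least $|x_m-z_m|$ cylinders of mass $F(C_m(z))$. Hence $|x_m-z_m|F(C_m(z))\le p$, and for fixed $(z,u)$ these $x$ have total mass at most $3p$. The part of $B_p(x)$ where $z_m=0$ has mass at most $m^{-3}\cdot2mp$. Consequently, for $0\le g\le1$,
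$$\int A_pg\,dF\le3\int g\,d\mu+2m_p^{-2}+F(G_p^c).$$
So the hypothesis of Lemma 2 holds, and $\int\Delta_p\,dF\to0$.

Now apply Lemma 3 with $k=1$, a fixed $K>\max(4,6/\varepsilon)$, and $h=(\log n)^{-3}$. By Jensen's inequality, $\int g\,d\mu=O((\log n)^{-3/2})$. So the right side of (3.4) tends to zero for $p=K/n$. For large $n$, every event $\Gamma$ with $P(\Gamma)\ge e^{-nh}$ therefore satisfies $|E(L_n\mid\Gamma)-R|<\varepsilon$. Neither of the events $\{\pm(L_n-R)\ge\varepsilon\}$ can be of this kind, which proves (3.3). ∎

Finally we consider the size of $b$ in (1.2) when $F$ has a density. Devroye, Györfi, Lugosi and Walk (2017) studied the limiting mass of one Voronoi cell, while (1.2) involves all the cells at once. Schreiber and Yukich (2005) proved large deviation principles for related functionals of homogeneous Poisson samples, with rates in variational form. The following bounds are explicit. Put
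$$\sigma^2(x)=\sum_iP_i^3(x)-\Big(\sum_iP_i^2(x)\Big)^2,\qquad\sigma^2=\int\sigma^2(x)F(dx).$$
Since $\sigma^2(x)$ is the conditional variance of $P_\theta(X)$ given $X=x$, we have $\sigma^2\le1/4$.

**Theorem 3.4.** Let $F$ have a density on $\mathbb R^d$, equipped with any norm. For every label law and $0<\varepsilon<1$,
$$\limsup_{n\to\infty}\frac1n\log P(|L_n-R|\ge\varepsilon)\le\log\Big[1-\big(\sqrt{\sigma^2+\varepsilon}-\sigma\big)^2\Big]\le-\frac{\varepsilon^2}{4\sigma^2+2\varepsilon}.\tag{3.5}$$
In particular, (1.2) holds with $b=\varepsilon^2/3$. If $\varepsilon<\sigma^2$, then also
$$\liminf_{n\to\infty}\frac1n\log P(|L_n-R|\ge\varepsilon)\ge-\frac{\varepsilon^2}{2\sigma^2-2\varepsilon}.\tag{3.6}$$
For each such $F$ and each $\varepsilon\in(0,1)$, the first inequality of (3.5) is an equality for some label law with $\sigma=0$.

*Proof.* Fix a sign and put $D_i(x)=\pm\big(\sum_lP_l^2(x)-P_i(x)\big)$. By (1.1),
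$$\pm(L_n-R)=\int D_{\theta'(x)}(x)F(dx).\tag{3.7}$$
At each $x$ we have $|D_i|\le1$, $\sum_iP_iD_i=0$ and $\sum_iP_iD_i^2=\sigma^2(x)$. For $0<\lambda<1$, put
$$a(x)=1+\frac{\lambda^2\sigma^2(x)}{1-\lambda},\qquad y_i(x)=a(x)-\lambda D_i(x)\ge1-\lambda.$$
The identity $1/y_i=1/a+\lambda D_i/a^2+\lambda^2D_i^2/(a^2y_i)$ gives
$$\sum_i\frac{P_i}{y_i}\le\frac1a+\frac{a-1}{a^2}\le1.$$
For $0<\delta<1/s$, we can therefore choose Borel functions $w_i\ge(1-s\delta)P_i/y_i+\delta$ with sum one. Then $P_i/w_i\le y_i/(1-s\delta)$. By (3.7), the event $\{\pm(L_n-R)\ge\varepsilon\}$ implies
$$S_n\le\frac1{1-s\delta}\Big(1+\frac{\lambda^2\sigma^2}{1-\lambda}-\lambda\varepsilon\Big).$$
Apply Lemma 6 for both signs and let $\delta\to0$. Now (3.5) follows from
$$\sup_{0<\lambda<1}\Big(\lambda\varepsilon-\frac{\lambda^2\sigma^2}{1-\lambda}\Big)=\big(\sqrt{\sigma^2+\varepsilon}-\sigma\big)^2=\frac{\varepsilon^2}{(\sqrt{\sigma^2+\varepsilon}+\sigma)^2}\ge\frac{\varepsilon^2}{4\sigma^2+2\varepsilon}.$$
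The supremum is attained at $1-\lambda=\sigma/\sqrt{\sigma^2+\varepsilon}$ if $\sigma>0$, and is approached as $\lambda\to1$ if $\sigma=0$. Since $4\sigma^2+2\varepsilon<3$, the value $b=\varepsilon^2/3$ is admissible.

To prove (3.6), take the upper sign and $\varepsilon/\sigma^2<\lambda<1$. Let $\nu$ be the sampling law with marginal $F$ and label law $\tilde P_i=P_i(1+\lambda D_i)$. By (2.1), its relative entropy with respect to $\pi$ is
$$h=\int\sum_iP_i\,\Phi(\lambda D_i)\,dF\le\frac{\lambda^2\sigma^2}{2(1-\lambda)}.$$
For $0<K<n$, distinguishing whether $B_{K/n}(x)$ contains an observation gives
$$E|\tilde P_i(X'(x))-\tilde P_i(x)|\le e^{-K}+KA_{K/n}\big(|\tilde P_i-\tilde P_i(x)|\big)(x).$$
By Lemmas 4 and 2, the integral of the left side tends to zero. So the mean of (3.7) under $\nu^n$ tends to $\int\sum_i\tilde P_iD_i\,dF=\lambda\sigma^2>\varepsilon$. As (3.7) is bounded, the events $\Gamma_n=\{L_n-R\ge\varepsilon\}$ satisfy $\liminf\nu^n(\Gamma_n)>0$.

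By the law of large numbers, $n^{-1}\log(d\nu^n/d\pi^n)\to h$ in $\nu^n$-probability. Hence, for every $\gamma>0$,
$$\pi^n(\Gamma_n)\ge e^{-n(h+\gamma)}\big(\nu^n(\Gamma_n)-o(1)\big).$$
Letting $\gamma\to0$ and $\lambda\downarrow\varepsilon/\sigma^2$ proves (3.6).

For the last assertion, let $\theta=2$ on a set of $F$-measure $\varepsilon$ and $\theta=1$ elsewhere. Then $R=\sigma=0$. With probability $(1-\varepsilon)^n$ all sample labels equal 1, and in that case $L_n=\varepsilon$. This matches the bound $\log(1-\varepsilon)$ in (3.5). ∎
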